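\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\End}{\operatorname{End}}

\begin{document}
\begin{frontmatter}
\title{On singular value decay and doubling algorithms for Sylvester-like matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study square systems of linear matrix equations in unknowns $X_j$ and $f(X_j)$, where $f$ is the identity, the conjugate, the transpose or the conjugate transpose, and the coefficients are arbitrary noncommutative polynomials in the data. The data are complex matrices in a small ball about a scalar point at which the system is uniquely solvable, and all bounds concern the worst case over all matrix orders. We prove that one invariant $p\in\{0,1,2,\dots,\infty\}$ governs both the numerical rank of the solution and the cost of approximating it. For right-hand sides of rank one, the $\eps$-rank has exact order $\log^p(1/\eps)$ if $p$ is finite, and lies between two positive powers of $1/\eps$ otherwise. The number of matrix sums, products and inversions needed for accuracy $\eps$ is bounded if $p=0$, has exact order $\log\log(1/\eps)$ if $0<p<\infty$, and has exact order $\log(1/\eps)$ if $p=\infty$. If $f$ is not the conjugate transpose and no other involution is used, the last bound persists when Sylvester solves and arbitrary matrix functions, of bounded block size, count as single operations.
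\end{abstract}
\end{frontmatter}

\section{Introduction}
Much of the numerical treatment of matrix equations rests on two properties of the Stein equation $X=AXB+C$ with $\|A\|\|B\|\le 1/2$. If $C$ has rank one, then $X$ is within $\eps$ of a matrix of rank $O(\log(1/\eps))$. Moreover, Smith's doubling iteration \cite{Smith} reaches accuracy $\eps$ with $O(\log\log(1/\eps))$ matrix products. The methods built on these properties are surveyed in \cite{Simoncini,HLL}. In this paper we determine which linear matrix equations share them. We consider the Sylvester-like system
\begin{align}\label{eq}
\sum_{j=1}^q\sum_{\alpha}\big(P_{ij\alpha}X_jQ_{ij\alpha}+P'_{ij\alpha}f(X_j)Q'_{ij\alpha}\big)=C_i,\qquad i=1,\dots,q,
\end{align}
for $X_1,\dots,X_q\in\CC^{n\times n}$. The operator $f$ is one of $X\mapsto X,\ \overline X,\ X^\top,\ X^H$. The sums are finite, and the coefficients are fixed noncommutative polynomials in data matrices $A_1,A_2,\dots$ and $f(A_1),f(A_2),\dots$. Special cases include the following.
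\begin{itemize}
\item[1.] The equation studied by Chiang \cite{Chiang},
\begin{align}\label{chiang}
AX+f(X)B=C.
\end{align}
\item[2.] Coupled systems of two-term equations \cite{DIPR}.
\item[3.] Multiterm equations, such as the generalized Lyapunov equation
\begin{align}\label{lyap}
AX+XA^\top+NXN^\top=C.
\end{align}
\item[4.] The Newton equation of any square polynomial system of matrix equations.
\end{itemize}
Our standing assumption is:
\begin{itemize}
\item[(R)] There are scalars $\alpha_i$ such that, for $A_i=\alpha_iI_n$, Eq.~\eqref{eq} is uniquely solvable for every $n$.
\end{itemize}
After shifting the data we take $\alpha_i=0$. We fix any sufficiently small $\rho>0$. An \emph{instance} consists of complex matrices of any order $n$ with $\|A_i\|\le\rho$ and $\|C_i\|\le1$. Let $r(\eps)$ be the largest number of singular values above $\eps$ of any $X_j$, over all instances in which every $C_i$ has rank at most one. Let $s(\eps)$ be the number of matrix sums, products, inversions and involutions needed in the worst case for error $\eps$; Section~4 gives the precise definition.

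We attach an algebra to Eq.~\eqref{eq} and prove that its growth exponent $p$ is an integer or $\infty$. Theorems~\ref{rank} and~\ref{steps} then give the following complete list of behaviors as $\eps\to0$.
\[
\begin{array}{c|c|c}
 & r(\eps) & s(\eps)\\ \hline
p=0 & \Theta(1) & O(1)\\
p=1,2,3,\dots & \Theta(\log^p(1/\eps)) & \Theta(\log\log(1/\eps))\\
p=\infty & \eps^{-\Theta(1)} & \Theta(\log(1/\eps))
\end{array}
\]
Thus, in this setting, either a doubling algorithm exists or plain fixed-point iteration is optimal up to a constant factor. Theorem~\ref{func} strengthens the second alternative when $f$ is not the conjugate transpose and the algorithm uses no other involution. The lower bound then holds even if Sylvester solves, spectral projectors and all other primary matrix functions, of bounded block size, have unit cost. Every value of $p$ occurs, and $p$ cannot be read off from the number of terms. For example, $AX+XA^\top+X^\top=C$ has $p=1$, whereas $AX+XA+X^\top=C$ has $p=\infty$.

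Earlier work treats particular families. The reduction of an equation involving $f$ to an auxiliary equation without $f$ is taken from \cite{Zhou,Chiang}. Decay bounds for two-term equations are given in \cite{Penzl,BT}. For multiterm equations, upper bounds under additional hypotheses appear in \cite{BB,JMPR}, and the recent survey \cite{Survey} notes the difficulty of obtaining general results. Guo and Liang \cite{GL} give a doubling iteration for stochastic Riccati equations in which the matrices grow at each step. We know of no earlier classification with matching lower bounds.

Several of our tools are borrowed. The truncated Neumann series is used as in \cite{JMPR}. The rank count in Theorem~\ref{steps} is of displacement type \cite{KKM}, and its use on sums over words follows Nisan \cite{Nisan}. The integrality of $p$ is analogous to Markov's theorem on algebras of matrices over a field; see \cite{KL}. Algebraic independence of the eigenvalues of a single noncommutative rational function is studied in depth by Vol\v{c}i\v{c} \cite{Volcic}.

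We write $\|\cdot\|$ for the spectral norm, and the norm of a tuple is the largest norm of its members. The number of singular values of $X$ above $\eps$ is $\rk_\eps X$. It satisfies
\begin{align}\label{sub}
\rk_{\eps+\eps'}(X+X')\le\rk_\eps X+\rk_{\eps'}X',\qquad
\rk_{\|L\|\|L'\|\eps}(LXL')\le\rk_\eps X .
\end{align}
The length of a word $w$ is $|w|$, and $\emptyset$ is the empty word. Constants may depend on the system and on the radii, but never on $n$, $k$ or $\eps$.

Section~2 introduces the coefficient algebra and proves a dichotomy for it. Section~3 determines $r(\eps)$, and Section~4 determines $s(\eps)$. Section~5 contains a simple test and examples, and Section~6 concludes. Nonlinear equations are treated in the Appendix.

\section{The coefficient algebra of Eq.~\eqref{eq}}
We first collect the known results that we need. Let $\DD$ be the free skew field over $\CC$ on $b=(b_1,\dots,b_g)$. A PI algebra is one that satisfies a nonzero polynomial identity. If the words of length at most $k$ in a finite generating set of an algebra span a space of dimension $h(k)$, its Gelfand--Kirillov (GK) dimension is $\limsup\log h(k)/\log k$.

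\begin{Theorem}\label{known}
\begin{itemize}
\item[a.] {\rm\cite{Cohn,KV}} $\DD$ is the universal localization of $\CC\langle b\rangle$ at the full matrices. Its elements are the noncommutative rational expressions that are defined at some matrix tuple. Two of them are equal exactly when they agree wherever both are defined.
\item[b.] {\rm\cite{BD}} A universal localization of a hereditary ring is hereditary.
\item[c.] {\rm\cite{Rowen}} A prime PI algebra becomes finite-dimensional after extension of scalars from its center to the fraction field of the center. The standard polynomial of degree $2c$ vanishes on matrices of order at most $c$ over a field.
\item[d.] {\rm\cite{SSW}} A finitely generated semiprime algebra of GK dimension at most one is a finite module over its center.
\end{itemize}
\end{Theorem}

We now bring Eq.~\eqref{eq} to a normal form. If $f$ is not the identity, apply $f$ to each equation, and regard $f(X_j)$, $f(A_i)$ and $f(C_i)$ as new matrices. Replace the data by a tuple $Y=(Y_1,\dots,Y_g)$ wherever they stand to the left of an unknown. Replace them by an independent tuple $B$, possibly of another order, wherever they stand to the right. With the unknowns placed side by side, this gives the \emph{auxiliary system}
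\begin{align}\label{aux}
\sum_{|w|\le\ell_0}w(Y)\,\widehat X\,G_w(B)=\widehat C,
\end{align}
where the $G_w$ are square matrices of noncommutative polynomials.

If $A=A'\oplus A''$, then the $(1,2)$ blocks of the $X_j$ and $f(X_j)$ satisfy \eqref{aux} with $Y=(A',f(A'))$ and $B=(A'',f(A''))$. Take $A=0$ and $n=2$. The resulting right-hand sides span the whole space, so (R) implies that $G_\emptyset(0)$ is nonsingular.

Next introduce unknowns $X_w$ for $|w|\le\ell_0$, subject to $X_{jw}=Y_jX_w$ and $\sum_wX_wG_w(B)=\widehat C$. For the block row $X=[X_w]$ these equations read
\[
XG(B)-\sum_jY_jXE_j=[\widehat C,0,\dots,0].
\]
Here $G$ is a $d\times d$ polynomial matrix with $G(0)$ nonsingular, and the $E_j$ are constant. With $R_j=E_jG^{-1}$ we obtain
\begin{align}\label{nf}
X=\sum_{j=1}^gY_jXR_j(B)+K .
\end{align}
For small $\rho$ and $\|Y\|,\|B\|\le\rho$ we have $\sum_j\|Y_j\|\|R_j(B)\|\le1/2$. Hence \eqref{nf}, \eqref{aux} and \eqref{eq} have bounded solution operators.

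We shall also go back from \eqref{nf} with an arbitrary $K$ of rank one and norm one. Write $KG(B)=[K_w]$, so that $X_{jw}=Y_jX_w+K_{jw}$. It follows that
\begin{itemize}
\item[(B)] each $X_w-w(Y)X_\emptyset$ has bounded rank and norm, and $X_\emptyset$ solves \eqref{aux} with a right-hand side of bounded rank and norm.
\end{itemize}

The \emph{coefficient algebra} is the unital algebra $\Lambda\subset M_d(\DD)$ generated by $R_1,\dots,R_g$. From now on $h(k)$ is its growth function and $p$ is its GK dimension. By Theorem~\ref{known}(a), elements of $\Lambda$ can be evaluated wherever $G(B)$ is nonsingular.

Choose a maximal chain of $\Lambda$-invariant right subspaces of $\DD^d$. It gives $T\in GL_d(\DD)$ such that $T^{-1}\Lambda T$ is block upper triangular. Each diagonal block is an algebra $\Gamma\subset M_e(\DD)$ with no invariant subspace other than $0$ and $\DD^e$. The elements of $\Lambda$ whose diagonal blocks vanish form an ideal $J$ with $J^d=0$. We call the system \emph{tame} if every $\Gamma$ is PI, and \emph{wild} otherwise.

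A \emph{generic} tuple has indeterminate entries, and $\KK$ denotes the algebraic closure of the field they generate. Finitely many elements of $\DD$ are simultaneously defined at the generic tuples of all sufficiently divisible orders. Suppose that $u\in M_e(\DD)$ is defined in order $m$, and let $B$ be generic of order $lm$, with diagonal blocks $B^1,\dots,B^l$ of order $m$. Setting the other blocks to zero is a homomorphism on a local ring that contains the entries of $u(B)$. The eigenvalues are integral over this ring, so the homomorphism extends to them. We therefore have:
\begin{itemize}
\item[(S)] A $\CC$-algebra homomorphism carries the list of eigenvalues of $u(B)$ onto the joint list for $u(B^1),\dots,u(B^l)$.
\end{itemize}
Call an eigenvalue \emph{constant} if it lies in $\CC$. By (S), a constant eigenvalue in order $lm$ already occurs in order $m$. Passing to orders in which finitely many inverses are defined, we get:
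\begin{itemize}
\item[(C)] If $u-\gamma$ is invertible over $\DD$ for each constant eigenvalue $\gamma$ in order $m$, then $u$ has no constant eigenvalue in any sufficiently divisible order.
\end{itemize}

The next lemma adapts an argument of Flanders \cite{Flanders}.

\begin{Lemma}\label{inv}
Every nonzero ideal of a diagonal block $\Gamma$ contains a matrix that is invertible over $\DD$. In particular, $\Gamma$ is prime, and its nonzero central elements are invertible over $\DD$.
\end{Lemma}
\begin{proof}
Let $u$ have the largest rank in a nonzero ideal $\mathcal I$. We claim that $u'x\in\operatorname{im}u$ for all $u'\in\mathcal I$ and $x\in\ker u$. If not, choose $x_i$ such that the $ux_i$ form a basis of $\operatorname{im}u$. The vectors $(u+\tau u')x_i$ and $u'x$ are independent for $\tau=0$. They remain so for all but finitely many $\tau\in\CC$, because a square matrix $I+\tau N$ over $\DD$ is singular for only finitely many complex $\tau$. Then some $u+\tau u'$ has larger rank than $u$, a contradiction.

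Suppose that $u$ is singular. The span of $\mathcal I\ker u$ is invariant and lies in $\operatorname{im}u$, so it is zero. The invariant subspace $\{x:\mathcal Ix=0\}$ is then nonzero, so it equals $\DD^e$. This contradicts $\mathcal I\ne0$.\qed
\end{proof}

\begin{Proposition}\label{tame}
If the system is tame, there are $z\in\Lambda$, finitely many $e_l\in\Lambda$ with $e_1=I$, and complex numbers $c_{jl'l},c'_{jl'l}$ such that
\begin{align}\label{str}
e_lR_j=\sum_{l'}(c_{jl'l}+c'_{jl'l}z)\,e_{l'}+n_{lj},\qquad n_{lj}\in J .
\end{align}
Moreover, $z$ is central modulo $J$.
\end{Proposition}
\begin{proof}
We first show that a commutative subfield of $M_e(\DD)$ containing $\CC$ has transcendence degree at most one. The method is that of \cite{Resco,Schofield}. Suppose that $F=\CC(u,v)\subset M_e(\DD)$, with $u,v$ algebraically independent. The ring $\mathcal A=M_e(\DD)\otimes_\CC F$ is a matrix ring over a universal localization of $F\langle b\rangle$, so it is hereditary. It is free on both sides over $F\otimes F$. In $F\otimes F$, the elements $u\otimes1-1\otimes u$ and $v\otimes1-1\otimes v$ form a regular sequence and generate a proper ideal $\mathfrak m$. Their Koszul complex gives
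$\operatorname{Ext}^2_{\mathcal A}(\mathcal A/\mathcal A\mathfrak m,\mathcal A)=\mathcal A/\mathfrak m\mathcal A\ne0$,
a contradiction.

By Lemma~\ref{inv}, the fraction field of the center of each $\Gamma$ is such a subfield. Theorem~\ref{known}(c) now shows that $\Gamma$ has GK dimension at most one. The algebra $\Lambda/J$ is a subdirect product of the $\Gamma$, so Theorem~\ref{known}(d) applies to it. By the Artin--Tate lemma and Noether normalization, $\Lambda/J=\sum_l\CC[z]e_l$ for a central $z$ and finitely many $e_l$, with $e_1=I$.

This gives \eqref{str} with polynomials in $z$ of degree at most some $N\ge1$. Replace the $e_l$ by the elements $z^ie_l$ with $i<N$, and replace $z$ by $z^N$. The degrees then become at most one.\qed
\end{proof}

In the wild case, $\Lambda$ contains two elements that behave to first order like free variables.

\begin{Proposition}\label{wild}
Let the system be wild and let $\rho'>0$. There are complex tuples $B^*,H_1,H_2$ of the same order, with $\|B^*\|<\rho'$, elements $u_1,u_2\in\Lambda$ with $u_i(B^*)=0$, a row $v$ and a column $v'$ with the following property. If $U_{ij}$ is the derivative of $u_i$ at $B^*$ in the direction $H_j$, then for all $k$
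\begin{align}\label{free}
v\,U_{i_1j_1}\cdots U_{i_kj_k}\,v'=\delta_{i_1j_1}\cdots\delta_{i_kj_k}.
\end{align}
\end{Proposition}
\begin{proof}
We find a composition factor that depends on many parameters compared with its multiplicity, and then differentiate it.

\emph{Step 1.} Let $\Gamma$ be a block that is not PI. For each $c$, the values of the standard polynomial of degree $2c$ generate a nonzero ideal of $\Gamma$. By Lemma~\ref{inv}, this ideal contains an invertible matrix $z_c$. It vanishes in every representation of $\Gamma$ of dimension at most $c$ over a field.

Let $T^{\pm1}$ be defined in order $N$, and let $z\in\Lambda$ have $\Gamma$-block $z_{dN}$. This block vanishes in order $N$. By (C), it has no constant eigenvalue in some order $m$ divisible by $N$. Put $\kappa=dm$ and $c=\kappa(\kappa^2+2)$. Take a generic $B$ of an order $lm$ in which $z_c^{-1}$ is defined. Let $V$ be a composition factor, over $\KK$, of the $\Gamma$-block evaluated at $B$. Since $z_c$ is invertible on $V$, we have $\dim V>c$.

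Apply (S). Each eigenvalue of $z$ on $V$ goes to a nonconstant eigenvalue of some $z(B^j)$. This $j$ is unique, because the $B^j$ have independent entries. Each $z(B^j)$ has $\kappa$ eigenvalues. Hence every eigenvalue of $z$ on $V$ has multiplicity at most $\kappa$ in $z(B)$. Also, at least $\kappa^2+2$ different indices $j$ occur, so $z$ has at least $\kappa^2+2$ algebraically independent eigenvalues on $V$.

\emph{Step 2.} Choose a basis over $\KK$ in which all $u(B)$, $u\in\Lambda$, are block triangular, with $V$ as one diagonal block. Call this block $u_V(B)$. Take a general complex point $B^*$ of norm less than $\rho'$. Then the basis has a holomorphic branch near $B^*$, the block $V$ stays irreducible at $B^*$, and distinct eigenvalues of $z$ stay distinct. So $V$ has multiplicity at most $\kappa$ in the representation at $B^*$. Furthermore, the coefficients of the characteristic polynomial of $z_V(B)$ have a Jacobian of rank at least $\kappa^2+2$ at $B^*$.

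Let $\mathfrak a=\{u\in\Lambda:u(B^*)=0\}$ and $\mathcal B=\Lambda/\mathfrak a$. For a direction $H$, let $\theta_H(u)$ be the derivative of $u_V$ at $B^*$ along $H$. This is a derivation $\Lambda\to\End V$. Let $\mathcal H_0=\{H:\theta_H(\mathfrak a)=0\}$. For $H\in\mathcal H_0$, the derivation $\theta_H$ factors through $\mathcal B$ and has a class in $\operatorname{Ext}^1_{\mathcal B}(V,V)$.

Let $\pi\in\mathcal B$ be a primitive idempotent belonging to $V$. Its rank is the multiplicity of $V$, so
\[
\dim\operatorname{Ext}^1_{\mathcal B}(V,V)\le\dim\pi\mathcal B\pi\le\kappa^2 .
\]
If the class of $\theta_H$ vanishes, then $\theta_H$ is inner, and $H$ lies in the kernel of the Jacobian above. Therefore $\mathcal H_0$ has codimension at least two.

\emph{Step 3.} Take $H_1,H_2$ independent modulo $\mathcal H_0$. The map $(\theta_{H_1},\theta_{H_2}):\mathfrak a\to(\End V)^2$ is a bimodule homomorphism. By Burnside's theorem, its image is $\End V\otimes E$ for a subspace $E\subset\CC^2$. Independence forces $E=\CC^2$. So there are $u_i\in\mathfrak a$ with $\theta_{H_j}(u_i)=\delta_{ij}I$.

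Since $u_i(B^*)=0$, the motion of the basis does not contribute to the derivative of $u_i$. Hence, in the basis at $B^*$, each $U_{ij}$ is block triangular with $V$-block $\delta_{ij}I$. Let $v$ and $v'$ select one diagonal entry of that block.\qed
\end{proof}

\section{The singular values of the solution of Eq.~\eqref{eq}}
We begin with the growth of $\Lambda$ in the tame case. Part (b) of the next lemma will supply the matching lower bound.

\begin{Lemma}\label{growth}
If the system is tame, there is an integer $p_0$, $0\le p_0\le d$, with the following properties.
\begin{itemize}
\item[a.] $h(k)=O(k^{p_0})$.
\item[b.] For each $\rho'>0$ there is a family $B(\tau)=B^*+\sum_{j=1}^{p_0}\tau_jH_j$ with $\|B^*\|+\sum_j\|H_j\|\le\rho'$, together with holomorphic local coordinates $a(\tau)\in\CC^{p_0}$ at $\tau=0$, finitely many holomorphic germs $c_\beta$ and a position $(\mu,\nu)$, such that for every multi-index $i$
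\begin{align}\label{mono}
a(\tau)^i=\sum_\beta c_\beta(\tau)\,u_{\beta,i}(B(\tau))_{\mu\nu}.
\end{align}
Here $u_{\beta,i}$ is a product of at most $|i|+O(1)$ factors from a fixed finite subset of $\Lambda$.
\end{itemize}
\end{Lemma}
\begin{proof}
Multiply $e_1=I$ by the letters of a word in the $R_j$, one at a time. By \eqref{str}, a word of length at most $k$ is a combination of elements $z^ie_l$ and $z^in_{lj}w'$, where $i\le k$ and $w'$ is a suffix of the word. Treat $w'$ in the same way. Since $J^d=0$, the word is a combination of products
\[
\Theta(t_1^{i_1}\cdots t_d^{i_d}):=z^{i_1}x_1z^{i_2}x_2\cdots z^{i_d}x_d,\qquad i_1,\dots,i_d\le k,
\]
in which each $x_j$ is one of the $e_l$ or $n_{lj'}$. This defines finitely many linear maps $\Theta:\CC[t]\to\Lambda$, one for each choice of $x_1,\dots,x_d$.

Each diagonal block $z_\Gamma$ of $z$ is central in $\Gamma$. By Lemma~\ref{inv}, either $z_\Gamma$ is a scalar, or $z_\Gamma-\gamma$ is invertible for all $\gamma\in\CC$. By (C), we may fix an order $m$ in which $T^{\pm1}$ are defined and no nonscalar $z_\Gamma$ has a constant eigenvalue.

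Let $B_{(l)}$ be the generic \emph{block upper triangular} tuple with diagonal blocks $B^1,\dots,B^l$ of order $m$. An element of $\Lambda$ that vanishes at every $B_{(l)}$ vanishes at all strictly upper triangular tuples. Its power series at $0$ is then zero, so the element is zero.

The eigenvalues of $z(B_{(l)})$ are those of the $z(B^j)$. A nonconstant one belongs to a single $j$, so its multiplicity is at most $dm$. For a constant eigenvalue $\gamma$, each $z_\Gamma(B_{(l)})-\gamma$ is zero or invertible, so the index of $\gamma$ is at most $d$. Thus the minimal polynomial $\chi$ of $z(B_{(l)})$ has no root of multiplicity above $dm$, for any $l$.

Let $\Theta_l$ be the $\KK$-linear extension of $\phi\mapsto\Theta(\phi)(B_{(l)})$. It factors through $\KK[t]/(\chi(t_1),\dots,\chi(t_d))$. This is a product of local algebras, one for each $d$-tuple $\lambda$ of eigenvalues. The $(d^2m)$th power of each maximal ideal is zero. Call $\lambda$ \emph{active} if $\Theta_l$ is nonzero on its local algebra. Let $p_0$ be the largest transcendence degree over $\CC$ of an active tuple, over all $l$ and all $\Theta$.

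(a) Let $\mathfrak p_\lambda=\{\phi\in\CC[t]:\phi(\lambda)=0\}$. A tuple $\lambda$ involves at most $d$ of the blocks $B^j$. After renaming indeterminates, it is a tuple of eigenvalues of $z(B^1\oplus\dots\oplus B^d)$. So only finitely many ideals $\mathfrak p_\lambda$ occur. Let $\mathcal I$ be the product of the $(d^2m)$th powers of those that come from active tuples. Every $\Theta_l$ vanishes on $\mathcal I$, and therefore so does every $\Theta$. The ring $\CC[t]/\mathcal I$ has Krull dimension $p_0$, and (a) follows from the growth of its Hilbert function.

(b) Fix $l$, $\Theta$ and an active $\lambda$ of transcendence degree $p_0$. In the local algebra at $\lambda$, take the highest power of the maximal ideal, possibly the zeroth, on which $\Theta_l$ is nonzero. Represent an element of that power by $\phi_0=\sum_\beta c_\beta t^\beta\in\KK[t]$, which is zero in the other local algebras. We can arrange that some entry $\Theta_l(\phi_0)_{\mu\nu}$ equals one. By maximality, $\Theta_l(\phi_0\psi)=\psi(\lambda)\Theta_l(\phi_0)$. Hence
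\[
\psi(\lambda)=\sum_\beta c_\beta\,\Theta(t^\beta\psi)(B_{(l)})_{\mu\nu}\qquad(\psi\in\CC[t]).
\]
Let $a$ consist of $p_0$ algebraically independent coordinates of $\lambda$. Near a general complex block triangular point $B^*$ of small norm, $a$ and the $c_\beta$ have holomorphic branches, and $a$ is a submersion. Restrict to a transversal slice with short direction vectors $H_j$, and let $\psi$ run over the monomials in the chosen coordinates.\qed
\end{proof}

Put $h_k=k^{p_0}$ in the tame case and $h_k=2^k$ in the wild case. For a finite alphabet, the \emph{shifts of depth $N$} act on the space with orthonormal basis $\{\mathbf e_w:|w|\le N\}$. They are given by $S_j\mathbf e_w=\mathbf e_{jw}$ for $|w|<N$, and $S_j\mathbf e_w=0$ for $|w|=N$.

\begin{Lemma}\label{hard}
Suppose that the system is wild, or tame with $p_0\ge1$, and let $0<\rho'\le\rho$. There are an integer $\ell\ge1$ and $c>0$ such that, for all large $k$, we have $h(\ell k)\ge ch_k$, and \eqref{aux} has data with the following properties.
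\begin{itemize}
\item[a.] $\|Y\|,\|B\|\le\rho'$, and all words in $Y$ of length greater than $\ell k$ vanish.
\item[b.] The right-hand side has one nonzero component, of rank one and norm one.
\item[c.] Some component $Z$ of the solution has at least $ch_k$ singular values above $e^{-\ell k}$.
\end{itemize}
\end{Lemma}
\begin{proof}
We work first with \eqref{nf}. Let $Y_j=\rho'S_j$, with $g$ shifts of depth $\ell k$. Let $K=\mathbf e_\emptyset y$ for a unit row $y$. By the Neumann series, the rows of $X$ are $(\rho')^{|w|}y\,w(R(B))$ for $|w|\le\ell k$.

Consider $e^{O(k)}$ elements $u\in\Lambda$, each a product of $k+O(1)$ factors from a fixed finite set. For $\ell$ large, each is a polynomial in the $R_j$ of degree at most $\ell k$, whose coefficients have absolute sum $e^{O(k)}$. So the matrix with rows $y\,u(B)$ equals $LX$ for some $L$ with $\|L\|=e^{O(k)}$. We shall choose $B$ and $y$ so that
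\begin{align}\label{dom}
I=\sum_\beta L_\beta XL'_\beta,\qquad\|L_\beta\|,\|L'_\beta\|\le e^{O(k)},
\end{align}
where the number of terms is bounded and the order of $I$ is at least a constant times $h_k$.

\emph{The wild case.} Use Proposition~\ref{wild}, scaled so that $\|v\|=1$, and two shifts $S'_1,S'_2$ of depth $k$. For a small fixed $\gamma>0$ put
\[
B=B^*\otimes I+\gamma\sum_jH_j\otimes S_j'^{\top},\qquad y=v\otimes\mathbf e_\emptyset^\top .
\]
Then $u_i(B)$ equals $\gamma\sum_jU_{ij}\otimes S_j'^{\top}$ plus terms of degree at least two in the $S_j'^{\top}$. In a product of $k$ such matrices only the leading terms survive. By \eqref{free},
\[
y\,u_{i_1}(B)\cdots u_{i_k}(B)\,(v'\otimes\mathbf e_{j_k\cdots j_1})=\gamma^k\delta_{i_1j_1}\cdots\delta_{i_kj_k}.
\]
This gives \eqref{dom} with one term and order $2^k$.

\emph{The tame case.} Use Lemma~\ref{growth}(b). Regard $\CC[\tau]/(\tau)^{k+1}$ as a space of rows in which the monomials are orthonormal. Let $N_j$ be multiplication by $\tau_j$. Put $B=B^*\otimes I+\sum_jH_j\otimes N_j$, and let $y$ be the $\mu$th unit row tensored with $1$. Then $y\,u(B)$ lists the Taylor coefficients, up to degree $k$, of the $\mu$th row of $u(B(\tau))$.

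Multiplication by $c_\beta$ has norm $e^{O(k)}$. By \eqref{mono}, the square matrix $M$ whose rows are the truncated series $a(\tau)^i$, $|i|\le k$, is therefore a sum as in \eqref{dom}. To invert $M$, express each monomial in $\tau$ as a series in $a-a(0)$, truncate at degree $k$, and expand in powers of $a$. Cauchy's estimates for the inverse of the map $a$ give $\|M^{-1}\|\le e^{O(k)}$. This proves \eqref{dom} with order $\binom{k+p_0}{p_0}$.

In both cases, \eqref{sub} and \eqref{dom} show that $X$ has at least $c'h_k$ singular values above $e^{-O(k)}$, for some $c'>0$. The description of its rows gives $\operatorname{rank}X\le h(\ell k)$. Now apply (B), and split the right-hand side of \eqref{aux} into boundedly many multiples of pieces as in (b). By \eqref{sub}, one component of the solution for one piece has at least $ch_k$ singular values above $e^{-O(k)}$. Enlarging $\ell$ in the statement gives (c).\qed
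\end{proof}

It remains to pass from the auxiliary system to Eq.~\eqref{eq} itself.

\begin{Theorem}\label{rank}
Assume (R), and let $\rho$ be sufficiently small. Then $p\in\{0,1,\dots,d\}$ if the system is tame, and $p=\infty$ if it is wild. As $\eps\to0$:
\begin{itemize}
\item[a.] if $p<\infty$, then $r(\eps)=\Theta(\log^p(1/\eps))$;
\item[b.] if $p=\infty$, then $\eps^{-c_1}\le r(\eps)\le\eps^{-c_2}$ for some $c_1,c_2>0$.
\end{itemize}
\end{Theorem}
\begin{proof}
Lemmas~\ref{growth} and~\ref{hard} give $p=p_0$ in the tame case and $p=\infty$ in the wild case.

Truncate the Neumann series of \eqref{nf} after the words of length $k$. The error is $O(2^{-k})$, and the rank of the sum is at most $h(k)\operatorname{rank}K$. Since $h(k)\le(g+1)^k$ always holds, this proves both upper bounds.

The lower bound is trivial for $p=0$. Otherwise it suffices to find, for all large $k$, an instance with right-hand sides of rank at most one, in which some $X_j$ has $ch_k$ singular values above $e^{-O(k)}$. We start from the data of Lemma~\ref{hard}.

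\emph{Case 1: $f$ is not the conjugate transpose.} Use $Y\oplus B$ on both sides of \eqref{aux}, and place the right-hand side in the $(1,2)$ block. Call these the \emph{triangular data}. Then $Z$ is the $(1,2)$ block of a component of the solution. If $f$ is the identity, this is the required instance. If $f$ is the transpose or the conjugate, use the unitary matrix
\[
U=\frac1{\sqrt2}\begin{bmatrix}I&I\\ \mathrm iI&-\mathrm iI\end{bmatrix},\qquad
U^\top U=U^{-1}\overline U=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.
\]
For any two matrices $D,D'$ of the same order,
\[
f\big(U(D\oplus f(D'))U^{-1}\big)=U(D'\oplus f(D))U^{-1}.
\]
Apply this to each pair $D,D'$ of the triangular data that stands for $A_i,f(A_i)$ or for $C_i,f(C_i)$. We get an instance for which $(A,f(A),C,f(C))$ has the triangular data as an orthogonal direct summand. By uniqueness, the solution splits in the same way. So $Z$ is a compression of some $X_j$ or $f(X_j)$.

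\emph{Case 2: $f$ is the conjugate transpose.} Here we interpolate. Take $\rho'=\rho/129$. For a tuple $Y=(D,D')$ put $Y^\#=(D'^H,D^H)$ and
\[
Y(t)=\tfrac12(Y+Y^\#)+\tfrac{t}{2\mathrm i}(Y-Y^\#).
\]
Then $Y(\mathrm i)=Y$, and $Y(t)$ has the form $(A,A^H)$ for real $t$. Define $B(t')$ in the same way. The corresponding component $Z(t,t')$ of the solution is holomorphic and bounded for $|t|,|t'|\le128$.

Let $\omega_j$ be the Lagrange weights for evaluation at $\mathrm i$ from the nodes $t_j=j/N$, $0\le j\le N$. Then $\sum_j|\omega_j|\le(2\sqrt2N)^N/N!\le8^N$. Comparison with the Taylor polynomial of degree $N$ in each variable gives
\[
\Big\|Z-\sum_{j,j'}\omega_j\omega_{j'}Z(t_j,t_{j'})\Big\|=O(64^N128^{-N})=O(2^{-N}).
\]
Choose $N=O(k)$ so that this is at most $e^{-\ell k}/2$. By \eqref{sub}, the block matrix $\widehat Z=[Z(t_j,t_{j'})]$ has at least $ch_k$ singular values above $e^{-O(k)}$.

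Now $\widehat Z$ is a component of the solution of \eqref{aux} for the tuples $\bigoplus_jY(t_j)=(A',A'^H)$ and $\bigoplus_jB(t_j)=(A'',A''^H)$. The right-hand side has one nonzero component, of rank one and norm $N+1$. Divide it by $N+1$, make it the $(1,2)$ block of the corresponding $C_i$ or $C_i^H$, and take $A=A'\oplus A''$. Then $\widehat Z/(N+1)$ is the $(1,2)$ block of some $X_j$ or $X_j^H$.\qed
\end{proof}

\section{Doubling algorithms for Eq.~\eqref{eq}}
A \emph{program} for an instance of order $n$ is a list of block matrices with $n\times n$ blocks. It begins with the $A_i$ and $C_i$. Each \emph{step} appends one of the following:
\begin{itemize}
\item[1.] a constant $M\otimes I_n$, where $M$ is any complex matrix;
\item[2.] the sum or product of two earlier matrices;
\item[3.] the inverse, transpose or conjugate of an earlier matrix.
\end{itemize}
The program has error at most $\eps$ if each $X_j$ is within $\eps$ of a member of the list. Let $s(\eps)$ be the least $s$ such that every instance has a program with at most $s$ steps and error at most $\eps$.

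The program may depend on the instance in any way. Inner products, shift parameters and stopping tests are therefore free, and the lower bounds cover Krylov methods in matrix form. The upper bounds below use programs that depend only on $\eps$ and have a bounded number of blocks in each matrix.

\begin{Theorem}\label{steps}
Assume (R), and let $\rho$ be sufficiently small. As $\eps\to0$:
\begin{itemize}
\item[a.] if $p=0$, a bounded number of steps gives the exact solution;
\item[b.] if $0<p<\infty$, then $s(\eps)=\Theta(\log\log(1/\eps))$;
\item[c.] if $p=\infty$, then $s(\eps)=\Theta(\log(1/\eps))$.
\end{itemize}
\end{Theorem}
\begin{proof}
\emph{Lower bounds.} Let $(A,C)$ be an instance with $\operatorname{rank}C_i\le1$. Consider a program for $(A\oplus A,\,C\oplus0)$. After a reordering, each of its matrices is $Z\oplus Z^0$. For the inputs, $Z-Z^0$ has rank at most one. This rank is subadditive under sums and products. It is unchanged by inversion, transposition and conjugation. So it is at most $2^s$ after $s$ steps. An output with error at most $\eps$ satisfies $\|Z-Z^0-X_j\|\le2\eps$. Hence
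\begin{align}\label{rs}
r(2\eps)\le2^{s(\eps)},
\end{align}
and Theorem~\ref{rank} gives the lower bounds.

\emph{Upper bounds.} We solve \eqref{nf} with $Y=B=(A,f(A))$, or $Y=B=A$ if $f$ is the identity. Fixed-point iteration proves (c).

For (b), evaluate \eqref{str} at $B$. Let $M$ and $M'$ have the blocks $\sum_jc_{jl'l}Y_j$ and $\sum_jc'_{jl'l}Y_j$ in position $(l',l)$. Let $\mathbf K$ be the block column with entries $K,0,\dots,0$. Consider the Stein equation
\begin{align}\label{stein}
\mathbf X=P\mathbf Xz+(I-M)^{-1}\mathbf K,\qquad P=(I-M)^{-1}M',
\end{align}
for a block column $\mathbf X=(\mathbf X_l)$. For small $\rho$ we have $\|M\|\le1/2$ and $\|P\|\|z\|\le1/2$. By \eqref{str}, the matrix $X'=\sum_l\mathbf X_le_l$ satisfies
\[
X'-\sum_jY_jX'R_j=K-K',\qquad K'=\sum_{j,l}Y_j\mathbf X_ln_{lj}.
\]
So it remains to solve \eqref{nf} with $K'$ in place of $K$. The rows of $\mathbf X$ lie in the span of the rows of the $Kz^i$. Hence the rows of $K'$ lie in the span of the rows of the $Ku$ with $u\in J$. Since $J^d=0$, the residual vanishes after $d$ rounds.

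In each round, apply Smith's iteration to \eqref{stein}:
\[
\mathbf X^{(0)}=(I-M)^{-1}\mathbf K,\qquad
\mathbf X^{(i+1)}=\mathbf X^{(i)}+P^{2^i}\mathbf X^{(i)}z^{2^i}.
\]
Its error after $O(i)$ steps is $O(2^{-2^i})$. The $d$ rounds amplify errors by a bounded factor. This proves (b).

If $p=0$, then $\Lambda$ is finite-dimensional by Lemma~\ref{growth}(a). Take the $e_l$ to be a basis of $\Lambda$. Then \eqref{str} holds with $z=0$ and $n_{lj}=0$, and one round is exact.\qed
\end{proof}

Solvers for multiterm equations often call a Sylvester solver in each step. Such a call can turn a matrix of rank one into a matrix of full rank, so \eqref{rs} does not apply to them. We now show that the bound in (c) survives nevertheless.

In an \emph{extended program of width $W$}, transposition and conjugation are replaced by the single operation $f$, and one more kind of step is allowed:
\begin{itemize}
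\item[4.] $\phi(P)$, where $P$ is an earlier square matrix with at most $W$ block rows, and $\phi$ is any polynomial, of any degree.
\end{itemize}
Since $\phi$ may depend on the instance, this includes every primary matrix function and every spectral projector. It also includes Sylvester solves. Indeed, if $P$ and $Q$ have disjoint spectra, the solution of $PZ-ZQ=E$ is the $(1,2)$ block of a spectral projector of $\left[\begin{smallmatrix}P&E\\0&Q\end{smallmatrix}\right]$.

\begin{Theorem}\label{func}
Assume (R), let $\rho$ be sufficiently small, and let $p=\infty$. Suppose that $f$ is not the conjugate transpose. There is $c>0$ such that, for every small $\eps$, some instance has the following property. Every extended program for it with $s$ steps, width $W\ge1$ and error at most $\eps$ satisfies
\[
s\log(2W)\ge c\log(1/\eps).
\]
\end{Theorem}
\begin{proof}
Take the instance from Case~1 in the proof of Theorem~\ref{rank}, with $k=\lfloor\ell^{-1}\log(1/\eps)\rfloor$. Compute $f(P)$ alongside each matrix $P$ of the program. The image under $f$ of each step is a step of the same kind. So we obtain a program without $f$, with inputs $(A,f(A),C,f(C))$, in which each chain of dependent steps has length at most $s$.

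Restrict this program to the summand that carries the triangular data. After a reordering, each of its matrices has the form
\[
P=\begin{bmatrix}P_1&P_{12}\\0&P_2\end{bmatrix},
\]
where the blocks of $P_1$ are polynomials in $Y$. By Lemma~\ref{hard}(c), some output has $\operatorname{rank}P_{12}\ge c'2^k$, with $c'>0$.

Let $F_j$ be the sum of the ranges of the words of length $j$ in $Y$. Then $Y_iF_j\subset F_{j+1}\subset F_j$, and $F_j=0$ for $j>\ell k$. Say that a block column has \emph{level $j$} if all its blocks lie in $F_j$. Put $\theta=2^{-1/(2\ell)}$ and define a weighted rank by
\[
\mu(P)=\min\Big\{\sum_\alpha\theta^{j_\alpha}:\ P_{12}=\sum_\alpha x_\alpha y_\alpha\Big\},
\]
where the $y_\alpha$ are rows and $x_\alpha$ is a nonzero column of level $j_\alpha$. Since $j_\alpha\le\ell k$, we have $\operatorname{rank}P_{12}\le2^{k/2}\mu(P)$.

Inputs and constants have $\mu\le1$. Left multiplication by any $P_1$ preserves levels, and $(PQ)_{12}=P_1Q_{12}+P_{12}Q_2$. So $\mu$ is subadditive under sums and products. Since $(P^{-1})_{12}=-P_1^{-1}P_{12}P_2^{-1}$, inversion does not increase $\mu$.

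Consider finally a step $\phi(P)$. Write $P_1=P_0\otimes I+E$, where $P_0$ is a complex matrix of order $W'\le W$ and $E$ raises levels by one. Let $\chi$ be the characteristic polynomial of $P_0$. By the Cayley--Hamilton theorem, $\chi(P_1)$ raises levels by one. The block $\phi(P)_{12}$ is a combination of terms $P_1^aP_{12}P_2^{a'}$. Expanding each power of $P_1$ in base $\chi$ gives
\[
\phi(P)_{12}=\sum_{j\ge0}\sum_{i=0}^{W'-1}\chi(P_1)^jP_1^i\,P_{12}\,\psi_{ij}(P_2)
\]
for some polynomials $\psi_{ij}$. Therefore $\mu(\phi(P))\le W(1-\theta)^{-1}\mu(P)$, whatever the degree of $\phi$.

As $W(1-\theta)^{-1}\ge2$, we conclude that $c'2^k\le2^{k/2}\big(W/(1-\theta)\big)^s$. Taking logarithms proves the theorem.\qed
\end{proof}

\section{Some further remarks on Eq.~\eqref{eq}}
In many cases a scalar computation already decides the type. Let $\Delta(y,b)=\det\sum_ww(y)G_w(b)$ be the determinant of \eqref{aux} for generic scalar tuples $y$ and $b$. Factor it as a polynomial in $y$ over the algebraic closure $\KK$ of $\CC(b)$. For each irreducible factor, take the transcendence degree over $\CC$ of the ratios of its coefficients. Let $\delta$ be the largest of these numbers, or $0$ if there is no factor.

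\begin{Proposition}\label{test}
Assume (R). If $\delta\ge1$, then $p\ge1$. If $\delta\ge2$, then $p=\infty$.
\end{Proposition}
\begin{proof}
Up to a factor in $\KK$, we have $\Delta=\det(I-\sum_jy_jR_j(b))$. This is a product over the composition factors of the representation at $b$. Suppose that $p<\infty$. On each composition factor, $J$ acts as zero and $z$ acts as a scalar $\lambda$. By \eqref{str}, the images of the $R_j$ generate a finite-dimensional algebra over the algebraic closure of $\CC(\lambda)$. The composition factor is therefore defined over that field, and $\delta\le1$. If $p=0$, the same argument applies over $\CC$.\qed
\end{proof}

In the examples, Latin letters denote the left copies of the data, Greek letters denote the right copies, and a prime marks the image under $f$.

\begin{example}\rm
Eq.~\eqref{chiang}, with base point $(A,B)=(I,0)$, has $p=1$ for each of the four operators. Substituting $X=A^{-1}(C-f(X)B)$ into itself gives a Stein equation, so $r(\eps)=O(\log(1/\eps))$. The determinant $\Delta$ is $a+\beta$ for the identity, $aa'-\beta\beta'$ for the conjugate, and $a\alpha'-b'\beta$ for the two transposes. So $\delta=1$.
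\end{example}

\begin{example}\rm
Every positive integer occurs as $p$. Consider $X_i=A_iX_iB_i+X_{i-1}+C_i$ for $1\le i\le q$, with $X_0=0$. If only $C_1$ is nonzero, then
\[
X_q=\sum A_q^{i_q}\cdots A_1^{i_1}C_1B_1^{i_1}\cdots B_q^{i_q}.
\]
Truncating such sums gives $r(\eps)=O(\log^q(1/\eps))$. Now let $A_j=B_j^\top$ be multiplication by $\rho\tau_j$ on truncated polynomials in $\tau_1,\dots,\tau_q$, and let $C_1$ project onto the constants. Then $X_q$ is diagonal with entries $\rho^{2|i|}$. Hence $p=q$.
\end{example}

\begin{example}\rm
For Eq.~\eqref{lyap}, with base point $(A,N)=(I,0)$, the determinant has the factor $a+\alpha'+n\nu'$. So $p=\infty$. For $AX+XA+X^\top=C$ at $A=0$, we get $\Delta=(a+\alpha)(a'+\alpha')-1$, and again $p=\infty$. In contrast, $AX+XA^\top+X^\top=C$ splits into two Lyapunov equations for $X\pm X^\top$. It has $\Delta=(a+\alpha')^2-1$ and $p=1$.
\end{example}

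\begin{example}\rm
The simplest wild equation shows how the gap depends on the conditioning. Consider $X=A_1XA_1^\top+A_2XA_2^\top+C$, with real data, $\|C\|\le1$ and $\|A_1A_1^\top+A_2A_2^\top\|\le\theta<1$. Take $A_i=\sqrt\theta\,S_i$, with shifts of depth $s\ge1$, and $C=\mathbf e_\emptyset\mathbf e_\emptyset^\top$. Then $X=\operatorname{diag}(\theta^{|w|})$ has more than $2^s$ singular values that are at least $\theta^s$. By the proof of \eqref{rs}, programs with $s$ steps have worst-case error at least $\theta^s/2$. As $\theta\to1$ with $\eps<1/2$ fixed, the number of steps must grow at least like $(1-\theta)^{-1}$. With only one term $A_1XA_1^\top$, Smith's iteration needs $O(\log(1/(1-\theta)))$ steps.
\end{example}

\section{Concluding Remark}
Near a scalar point of unique solvability, the growth of one algebra determines both the worst-case singular value decay of a Sylvester-like system and its cost in matrix operations. Apart from finite rank, the $k$th singular value decays either like $\exp(-\Theta(k^{1/p}))$ for an integer $p\ge1$, or like $k^{-\Theta(1)}$. A doubling algorithm exists in all cases but the last.

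The lower bounds hold on arbitrarily small balls, and hence on every larger class of complex data. The upper bounds are local. The hard instances have order growing with $1/\eps$, and the programs act on whole matrices, so we obtain no lower bound for algorithms that access individual entries. We also do not know whether Theorem~\ref{func} remains true when conjugate transposes and matrix functions are allowed together.

\section*{Appendix: Polynomial matrix equations}
Eq.~\eqref{chiang} arises in \cite{Chiang} as the Newton equation of the $f$-Riccati equation. Our results pass to nonlinear equations by the same route.

Let $\Phi(A,X)=C$ be a square system of noncommutative polynomial equations in $A,X,f(A),f(X)$, with $\Phi(0,0)=0$. Its Newton equation $D_X\Phi(A,X)[H]=K$ has the form \eqref{eq}, with data $(A,X)$. Suppose that it satisfies (R) at the origin, and let $p$ be its invariant. Write $L_0=D_X\Phi(0,0)$. For $\|A\|,\|C\|\le\rho_1$ with $\rho_1$ small, the map
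\[
X\mapsto X-L_0^{-1}(\Phi(A,X)-C)
\]
is a contraction on a small ball, uniformly in $n$. We consider programs that approximate its fixed point.

\medskip\noindent\textbf{Theorem A.} \emph{Under these assumptions, and for sufficiently small $\rho_1$, the following hold as $\eps\to0$.}
\begin{itemize}
\item[a.] \emph{If $p<\infty$, then $O((\log\log(1/\eps))^2)$ steps suffice for error $\eps$.}
\item[b.] \emph{If $p=\infty$, then $\Theta(\log(1/\eps))$ steps are necessary and sufficient in the worst case. If $f$ is not the conjugate transpose, the bound of Theorem~\ref{func} holds for extended programs as well.}
\end{itemize}

\begin{proof}
For (a), run Newton's method from $X=0$, and compute each correction with error $O(\eps)$ by Theorem~\ref{steps}. The errors $\eta_i$ of the iterates satisfy $\eta_{i+1}=O(\eta_i^2+\eps)$, with constants independent of $n$. So $O(\log\log(1/\eps))$ corrections suffice.

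The upper bound in (b) is given by the contraction. For the lower bounds, let $(A,X_0,K)$ be an instance of the Newton equation, with $\rho$ much smaller than $\rho_1$. Let $H$ be its solution, and put $C=\Phi(A,X_0)+\sqrt\eps\,K$. The small solution of $\Phi(A,X)=C$ is $X_0+\sqrt\eps\,H+O(\eps)$. If $\widetilde X$ approximates it within $\eps$, then $(\widetilde X-X_0)/\sqrt\eps$ approximates $H$ within $O(\sqrt\eps)$. Thus a program for the nonlinear system gives one for the Newton equation, with a bounded number of extra steps. Theorems~\ref{steps} and~\ref{func} now apply.\qed
\end{proof}

The $f$-Riccati equation $XAf(X)+XB+Df(X)=C$, based at $B=I$ with all other matrices zero, falls under (a). The stochastic Riccati equation $A^\top X+XA+N^\top XN-XGX=C$, with general complex data and based at $A=I$ with all other matrices zero, falls under (b) by Proposition~\ref{test}.

\end{document}
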